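# A Short Proof of Exact Local Computation with Probabilities on Finite Triangulated Graphs

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Suppose that a distribution on finitely many finite-valued variables is proportional to a product of non-negative tables, each defined on a complete set of a triangulated graph. Lauritzen and Spiegelhalter showed that two passes through the cliques give its normalising constant, its clique marginals and its factorisation in terms of these. We prove their result from the definitions, including the clique ordering that they quote from the literature and their bound on the number of arithmetic operations. One induction leads from maximum cardinality search to the ordering, without perfect numberings or clique trees. One identity then justifies both passes, with zero probabilities allowed. The devices used are known; the simplification lies in their arrangement.

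*Keywords*: CAUSAL NETWORKS; JUNCTION TREE ALGORITHM; MAXIMUM CARDINALITY SEARCH; RUNNING INTERSECTION PROPERTY; TRIANGULATED GRAPHS

## 1. INTRODUCTION

A discrete causal network specifies a very large table of joint probabilities through many small ones. Lauritzen and Spiegelhalter (1988), henceforth LS, showed how to obtain exact marginal and conditional probabilities without forming the large table. They embed the network in a triangulated graph, order its cliques and pass through them twice. Their main result is not displayed as a theorem but is spread over their Sections 6–10. We collect it in Section 4.

The numerical part has since been explained in several ways. Jensen *et al.* (1990) preserve a quotient of clique and separator tables while making neighbouring tables agree. Shafer and Shenoy (1990) identify messages in a tree with partial sums; see also Nuel (2012). Variable elimination (Zhang and Poole, 1994; Dechter, 1996) yields all marginals when a second pass is added (Cozman, 2000; Kask *et al.*, 2005) or when it is differentiated (Darwiche, 2003).

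These arguments start from a suitable tree or elimination order. To start instead from a given triangulated graph, and to reach the clique ordering of LS, two further theorems are normally used. The first is that maximum cardinality search gives a perfect numbering, meaning that the earlier neighbours of each node are mutually joined (Tarjan and Yannakakis, 1984). The second, deduced from the first, is that the search completes the cliques one at a time and in a suitable order (Leimer, 1985; Blair and Peyton, 1993; Berry and Simonet, 2016). The shortest complete route known to me combines the proof of the first theorem in West (2001, Section 8.1), the proof of the second in Berry and Simonet (2016), and one of the numerical arguments.

Here a single induction replaces the two graph theorems. It delivers exactly the fact that the calculation needs: *the first $i$ cliques contain every complete subset of their union*. Perfect numberings, minimal separators, clique trees and conditional independence theorems do not appear, and no earlier result is used in the proof.

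The ingredients should be credited as follows.

- The chordless path argument in Section 5.1 is the one in West's proof.
- Working within components of the unnumbered nodes goes back at least to Shier (1984). Building up a graph along the boundaries of such components is the idea of Halin's simplicial decompositions (see Diestel, 1990).
- The counting argument in Section 5.1 is close to Lemma 3.10 of Berry and Simonet (2016), where the numbering is already known to be perfect.
- Section 6 condenses Sections 8.3, 9.2 and 9.3 of LS.

I have not seen these pieces combined into one induction on cliques. The claim of greater simplicity concerns the theorem as a whole, and the gain is one of organisation. For the narrower statement in which a clique tree is supplied, the known proofs are already a few lines long, and I do not claim to improve on them.

Section 2 illustrates the argument, and Sections 3 and 4 state the result. The proof occupies Sections 5–7, and Section 8 treats evidence and some other consequences.

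## 2. AN EXAMPLE

Take the triangulated graph for the chest clinic example of LS, whose cliques appear in the last column of Table 1. One numbering by maximum cardinality search is $\alpha,\tau,\lambda,\varepsilon,\beta,\sigma,\delta,\xi$.

TABLE 1
*Progress of the search in the chest clinic example*

| Next node | Its component among the unnumbered nodes | Boundary of the component | Clique completed |
|---|---|---|---|
| $\alpha$ | all nodes | $\varnothing$ | $\alpha,\tau$ |
| $\lambda$ | $\lambda,\varepsilon,\beta,\sigma,\delta,\xi$ | $\tau$ | $\tau,\lambda,\varepsilon$ |
| $\beta$ | $\beta,\sigma,\delta$ | $\lambda,\varepsilon$ | $\lambda,\varepsilon,\beta$ |
| $\sigma$ | $\sigma$ | $\lambda,\beta$ | $\lambda,\beta,\sigma$ |
| $\delta$ | $\delta$ | $\varepsilon,\beta$ | $\varepsilon,\beta,\delta$ |
| $\xi$ | $\xi$ | $\varepsilon$ | $\varepsilon,\xi$ |

In each row the search enters a component whose boundary is complete, and stays there until it has extended that boundary to a clique. Whatever remains of the component has its boundary inside the new clique, so the same thing can happen again. We shall see that this is the general pattern.

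## 3. GRAPHS AND NOTATION

Let $G$ be an undirected graph on a set $V$ of $n\geq1$ nodes. A set of nodes, possibly empty, is *complete* if its members are pairwise joined, and a *clique* is a maximal complete set. The graph is *triangulated* if it has no chordless cycle of length four or more. The *boundary* of a set $U$ consists of the nodes outside $U$ that have a neighbour in $U$. We write $G\setminus W$ for the graph left when the nodes in $W$ are deleted.

*Maximum cardinality search* numbers the nodes $1,\ldots,n$, always choosing an unnumbered node with as many numbered neighbours as possible. Any rule may be used for ties. We identify nodes with their numbers.

For an ordering $C_1,\ldots,C_g$ of the cliques, put $W_0=\varnothing$ and

$$W_i=C_1\cup\cdots\cup C_i,\qquad S_i=C_i\cap W_{i-1},\qquad R_i=C_i\setminus W_{i-1}.$$

The ordering has the *running intersection property* if, for each $i\geq2$, the set $S_i$ lies in some earlier clique, called a *parent* of $C_i$.

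Each node $v$ has a finite non-empty state space $\Omega_v$. A *table on $A$* is a non-negative function on $\Omega_A=\prod_{v\in A}\Omega_v$, and a table on $\varnothing$ is a number. The symbol $\sum_A$ denotes summation over $\Omega_A$, and $p(A)$ is the marginal table of a distribution $p$ on $A$. Finally, let

$$\gamma=\max_i|C_i|,\qquad K=\sum_i|\Omega_{C_i}|,\qquad \Theta=\max_i|\Omega_{C_i}|.$$

## 4. LOCAL REPRESENTATIONS AND THE MAIN RESULT

### 4.1. *Potentials*

Suppose that each complete set $A$ carries a table $\psi_A$, its *potential*, taken to be 1 if none is specified. Define

$$f=\prod_A\psi_A,\qquad Z=\sum_V f,\qquad p=f/Z\quad\text{if }Z>0. \tag{4.1}$$

A causal network is a special case. Let $G$ be any triangulated graph containing the moral graph, so that each node forms a complete set with its parents in the network. Use the conditional probability table of the node as the potential on that set. Summing out childless nodes one after another shows that $Z=1$.

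### 4.2. *The Two Passes*

Fix an ordering of the cliques with the running intersection property. The *backward pass* performs the following operations for $i=g,\ldots,1$.

1. Remove the current potentials $\psi_A$ for which $A\subseteq C_i$ and $A\cap R_i\neq\varnothing$. Call their product $h_i$, a table on $C_i$.
2. Put $\phi_i=\sum_{R_i}h_i$ and $k_i=h_i/\phi_i$. At a configuration of $S_i$ where $\phi_i=0$, let $k_i$ be any fixed distribution on $\Omega_{R_i}$.
3. Multiply $\psi_{S_i}$ by $\phi_i$.

The *forward pass* puts $\mu_1=k_1$ and then, for $i=2,\ldots,g$,

$$\mu_i=k_i\sum_{C_j\setminus S_i}\mu_j, \tag{4.2}$$

where $C_j$ is any parent of $C_i$.

### 4.3. *The Result*

**Theorem** (Lauritzen and Spiegelhalter). *Let $G$ be a finite triangulated graph with finite state spaces and non-negative potentials as in* (4.1).

(a) *After any maximum cardinality search, distinct cliques have distinct highest nodes. Ordering the cliques by these nodes gives the running intersection property. The search can be chosen so that $C_1$ contains any prescribed complete set.*

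*For every ordering of the cliques with the running intersection property, the following hold.*

(b) *The backward pass ends with $\psi_\varnothing=Z$. If $Z>0$, then $p=\prod_i k_i$, and $k_i=p(R_i\mid S_i)$ wherever $p(S_i)>0$.*

(c) *If $Z>0$, then $\mu_i=p(C_i)$ for every $i$ and, with $0/0=0$,*

$$p=\prod_{i=1}^g\frac{p(C_i)}{p(S_i)}. \tag{4.3}$$

(d) *Together the passes use at most $(2^\gamma+1)K+g\Theta$ additions, multiplications and divisions.*

## 5. ORDERING THE CLIQUES

### 5.1. *One Step of the Search*

Fix a numbering by maximum cardinality search. Call an initial segment $W$ of the numbering *good* if every connected component of $G\setminus W$ has a complete boundary. The empty segment is good.

Let $W=\{1,\ldots,v-1\}\neq V$ be good. Let $U$ be the component of $G\setminus W$ containing $v$, and let $S\subseteq W$ be its boundary. Thus $S$ is complete, and every neighbour of a node of $U$ lies in $U\cup S$.

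*The node $v$ is joined to all of $S$.* Suppose that $s\in S$ is not joined to $v$. Take a shortest path $v=u_0,\ldots,u_r,s$ with all the $u_j$ in $U$. Let $t$ be any neighbour of $v$ in $W$. Then $t\in S$ and $t\neq s$, so $t$ is joined to $s$. If $u_j$ is the last of $u_0,\ldots,u_r$ joined to $t$, the cycle $t,u_j,\ldots,u_r,s,t$ has no chord, which forces $j=r$. Hence $u_r$ is joined to every neighbour of $v$ in $W$, and also to $s$. The search would then have preferred $u_r$ to $v$, a contradiction.

We may therefore take the largest $z\geq v$ for which

$$C=S\cup R,\qquad R=\{v,\ldots,z\},$$

is complete. The nodes of $R$ lie outside $W$ and are equal or joined to $v$, so $R\subseteq U$.

*The set $C$ is a clique.* Suppose that some node outside $C$ is joined to all of $C$. Being a neighbour of $v$ outside $S\cup R$, it comes after $z$. So node $z+1$ exists and, by the search rule, has at least $|S|+|R|$ neighbours in $W\cup R$. At most $|S|$ of these lie in $W$, because $v$ had only $|S|$ when it was chosen. Hence $z+1$ is joined to all of $R$ and has exactly $|S|$ neighbours in $W$. Being joined to $v$, it lies in $U$, so those neighbours are the nodes of $S$. Thus $C\cup\{z+1\}$ is complete, contrary to the choice of $z$.

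*The segment $W'=W\cup C=\{1,\ldots,z\}$ is good, and each of its complete subsets lies in $W$ or in $C$.* Both assertions follow from

$$(U\cup S)\cap W'=C. \tag{5.1}$$

A component of $G\setminus W'$ either is a component of $G\setminus W$ or lies in $U$. In the latter case its boundary lies in the set (5.1), and so is complete. A complete subset of $W'$ that is not contained in $W$ meets $U$. It therefore lies in $U\cup S$, and hence in the set (5.1).

### 5.2. *The Running Intersection Property*

Repeat this step from $W=\varnothing$ until all nodes are used. We obtain cliques $C_1,\ldots,C_g$ with strictly increasing highest nodes, such that

$$\text{every complete subset of }W_i\text{ lies in }W_{i-1}\text{ or in }C_i. \tag{5.2}$$

It follows that, for $i\geq1$, every complete subset of $W_i$ lies in one of $C_1,\ldots,C_i$. Applied to $W_g=V$, this shows that every clique is in the list. Applied to $S_i\subseteq W_{i-1}$, it is the running intersection property.

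The search may begin with the nodes of any complete set, since each of these in turn is joined to all nodes numbered so far. That set then lies in $C_1$. This proves (a).

Any other ordering with the running intersection property also satisfies (5.2). To see this, let $A$ be a complete subset of $W_i$ not contained in $W_{i-1}$, and let $C_l$ be the first clique containing $A$. Clearly $l\geq i$. If $l>i$, then $A\subseteq S_l$, so a parent of $C_l$ would be an earlier clique containing $A$. Hence $l=i$.

## 6. TRANSFER BETWEEN REPRESENTATIONS

By (5.2), step $i$ of the backward pass removes precisely the potentials on those complete subsets of $W_i$ that are not contained in $W_{i-1}$. Thus, just before step $i$, the remaining potentials are those on the complete subsets of $W_i$. Call their product $f_i$, so that $f_g=f$, and let $f_0$ be the final value of $\psi_\varnothing$.

Step $i$ replaces the factor $h_i$ of this product by $\phi_i$. Now $h_i=\phi_ik_i$ everywhere, because $\phi_i=0$ forces the non-negative terms of that sum to vanish. Consequently

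$$f_i=f_{i-1}k_i,\qquad\text{where }f_{i-1}\text{ is a table on }W_{i-1}\text{ and }\sum_{R_i}k_i=1. \tag{6.1}$$

Summing (6.1) over $R_i$ gives $\sum_{R_i}f_i=f_{i-1}$. Hence $f_i=\sum_{V\setminus W_i}f$ for all $i$, and in particular $f_0=Z$. If $Z>0$, dividing (6.1) by $Z$ gives

$$p(W_i)=p(W_{i-1})\,k_i, \tag{6.2}$$

so that $p=\prod_i k_i$. Since $k_i$ is a table on $C_i$, summing (6.2) over $W_{i-1}\setminus S_i$ gives

$$p(C_i)=p(S_i)\,k_i. \tag{6.3}$$

This proves (b). Equation (6.3) also shows that the marginals $p(C_i)$ obey the recursion (4.2), starting from $p(C_1)=k_1$. Hence $\mu_i=p(C_i)$.

At a configuration where every $p(S_i)$ is positive, (4.3) follows from (6.3) and $p=\prod_i k_i$. If some $p(S_i)$ vanishes, so do $p(C_i)$ and $p$, and both sides of (4.3) are zero. This proves (c).

## 7. COMPUTATIONAL ASPECTS

Write $c_i=|\Omega_{C_i}|$ and $s_i=|\Omega_{S_i}|$. The product $h_i$ has at most $2^\gamma-1$ factors, one for each non-empty subset of $C_i$. The operations needed at clique $i$ are therefore bounded as in Table 2.

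TABLE 2
*Upper bounds on the arithmetic at clique $i$*

| Task | Operations |
|---|---|
| forming $h_i$ | $(2^\gamma-2)c_i$ |
| forming $\phi_i$ | $c_i-s_i$ |
| forming $k_i$ | $c_i$ |
| updating $\psi_{S_i}$ | $s_i$ |
| the sum in (4.2) | $\Theta$ |
| the product in (4.2) | $c_i$ |

The entries add up to $(2^\gamma+1)c_i+\Theta$. Summing over $i$ proves (d) and completes the proof of the theorem. This is the bound in Section 10 of LS. As there, the graph manipulations are not included in the count.

## 8. EXTENSIONS

We retain the assumptions of the theorem and suppose that $Z>0$.

### 8.1. *Absorbing Evidence*

Suppose that states $x_E^*$ are observed at an arbitrary set $E$ of nodes. For each $v\in E$, multiply $\psi_{\{v\}}$ by the indicator of the observed state. The new normalising constant is $Zp(x_E^*)$. When this is positive, the new distribution is $p(\,\cdot\mid x_E^*)$. The theorem therefore detects impossible evidence, and otherwise supplies all the conditional clique marginals.

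If $E\neq V$, one may instead substitute the observed states into the potentials and apply the theorem to $G\setminus E$, which is again triangulated.

### 8.2. *Evidence within One Clique*

Suppose that $E$ is complete, that $p(x_E^*)>0$ and that the clique marginals of $p$ are stored. By (a) we can order the cliques so that $E\subseteq C_1$.

The conditional distribution $p^*$ is $p$ multiplied by a table on $C_1$. Multiplying (6.2) by that table gives $p^*(W_i)=p^*(W_{i-1})k_i$ for $i\geq2$. Summing as before and using (6.3), we obtain

$$p^*(C_i)=p^*(S_i)\,k_i=p(C_i)\,\frac{p^*(S_i)}{p(S_i)},\qquad i\geq2. \tag{8.1}$$

Here $0/0=0$, and $p(S_i)=0$ implies $p^*(S_i)=0$.

Thus one forward pass suffices after $p(C_1)$ has been conditioned directly, which takes at most $2c_1$ operations. Each later clique needs at most $\Theta$ operations to obtain $p^*(S_i)$ from a parent, $c_i$ to obtain $p(S_i)$, and $2c_i$ for (8.1). The total is at most $3K+g\Theta$, which recovers the updating rule and bound of LS.

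### 8.3. *Lexicographic Search*

Give each node a positive weight as it is numbered, and let the search maximise the total weight of the numbered neighbours. The argument of Section 5.1 is unchanged if sizes of sets are read as total weights. It uses only that these are additive and increase under strict inclusion.

Weight $2^{-u}$ for node $u$ gives the lexicographic search of Rose *et al.* (1976). The same proof therefore covers the other ordering mentioned by LS. Berry and Simonet (2016) treat a wider class of searches by way of perfect numberings.
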